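\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newtheorem{Algorithm}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\ep}{\hbox{ }\hfill$\Box$\medskip}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{The Spectral Radius of a Sparse Random Nonnegative Tensor and the Time Needed to Find It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a tensor of order $m\geq3$ and dimension $n$ whose entries are independent and are nonzero with probability $c/n^{m-1}$, where $c$ is a constant. The nonzero entries follow a fixed law on $(0,\infty)$ with a finite moment of some positive and of some negative order. The following statements hold with probability tending to one. Below an explicit threshold $c_*$, the spectral radius is zero. Above it, the partition into weakly irreducible tensors has exactly one nonzero block, and this block has linear size already at the threshold. The spectral radius converges to the eigenvalue of a distributional equation, and the limit jumps at $c_*$. On the nonzero block, the power method reaches accuracy $\varepsilon$ after
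\[
\log_{m-1}\log n+\Theta(\log(1/\varepsilon))
\]
iterations. This holds for every small $\varepsilon$ down to a fixed negative power of $n$, when the starting vector is constant or has i.i.d.\ entries satisfying the same moment condition. The main tool is a Perron--Frobenius theorem on a random tree, with a geometric rate of convergence.
\vspace{3mm}

\noindent{\bf Key words:}\hspace{2mm} Nonnegative tensor, random tensor, spectral radius, weak irreducibility, power method, phase transition
\vspace{3mm}

\noindent{\bf AMS subject classifications (2020):}\hspace{2mm} 15A18; 15A69; 05C80; 60B20; 65F15
\end{abstract}

\section{Introduction}

The Perron--Frobenius theory of nonnegative tensors \cite{cpz,fgh,hq} comes with a simple algorithm, the power method of Ng, Qi and Zhou \cite{nqz}. Hu, Huang and Qi \cite{hhq} made it applicable to every nonnegative tensor. They split the index set into blocks which induce weakly irreducible tensors, and proved that one of the blocks carries the spectral radius. R-linear convergence of the power method is known in considerable generality \cite{fgh,hhq,lins}, with constants that depend on the tensor. The experiments in \cite{hhq} use sparse random tensors and record, among other things, the number of blocks, the spectral radius and the number of iterations. The last of these hardly changes with the dimension. We determine the asymptotic behaviour of these three quantities when the entries are independent and each row has on average $c$ nonzero entries. For matrices, the components were found by Karp \cite{karp}, and the spectral radius of a zero-one matrix tends to $c$ when $c>1$ \cite{bcn,coste}. We know of no corresponding results for higher orders, where the answers turn out to be different.

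In Section 2, we find the partition. There is a threshold $c_*$ below which every block is a single index with entry zero. Above $c_*$, there is exactly one other block. It is weakly primitive, and its relative size stays away from zero as $c\downarrow c_*$.

In Section 3, we prove a Perron--Frobenius theorem on the random tree that describes the tensor locally. It defines a number $\lambda(c)>0$ through a distributional eigenvalue equation. In Section 4, we use it to bound the residual of the power method on the finite tensor from above and from below.

In Section 5, we pass from small residuals to an exact eigenvector. This shows that the spectral radius tends to $\lambda(c)$ for $c>c_*$, and gives the limiting distribution of the entries of a Perron vector. In Section 6, we conclude that the power method on the large block takes $\log_{m-1}\log n+\Theta(\log(1/\varepsilon))$ iterations, for small $\varepsilon$ down to a negative power of $n$. Section 7 contains some closing remarks.

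\medskip

We now fix the notation. Throughout, $m\geq3$ and $d:=m-1\geq2$. For a tensor $T$ of order $m$ and dimension $n$, a complex number $\lambda$ is an eigenvalue if
\[
(Tx^{d})_i:=\sum_{i_2,\ldots,i_m=1}^nT_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m}=\lambda x_i^{d},\qquad i=1,\ldots,n,
\]
for some $x\neq0$. The largest modulus of an eigenvalue is $\rho(T)$. Row $i$ consists of the entries with first index $i$, and $T_I$ is the tensor formed by the entries with all indices in $I$. The power method is
\begin{equation}\label{pm}
x^{(k+1)}_i:=\big(T(x^{(k)})^d\big)_i^{1/d},
\end{equation}
followed by a normalization which plays no role here. We write $\alpha_k$ and $\beta_k$ for the largest and the smallest of the ratios $(T(x^{(k)})^d)_i/(x^{(k)}_i)^d$. For a real vector $u$, let $\spn(u):=\max_i u_i-\min_i u_i$. Hilbert's projective distance between positive vectors $x$ and $y$ is $\spn(\log x-\log y)$.

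A positive random variable $W$ is {\em admissible} if $\E(W^s+W^{-s})<\infty$ for some $s>0$. Constants and the uniform law on $(0,1)$ are examples. Fix admissible variables $W$ and $Y$, and a sequence $c_n\to c\in(0,\infty)$. {\em Our random tensor $T$ has independent entries. Each is a copy of $W$ with probability $c_n/n^d$, and is zero otherwise. The entries of $x^{(0)}$ are independent copies of $Y$, independent of $T$.} We write whp for ``with probability tending to one as $n\to\infty$''. The letter $C$ denotes positive constants that depend only on $m$, $c$ and the laws of $W$ and $Y$.

\section{The partition of a sparse random nonnegative tensor}

We begin with the concepts from \cite{fgh,hhq} that we need.

\begin{Definition}
Let $T$ be a nonnegative tensor.
\begin{itemize}
\item The {\em digraph} of $T$ has an arc from $i$ to $j$ if $T_{ii_2\ldots i_m}>0$ for some $i_2,\ldots,i_m$ that include $j$. We call $T$ {\em weakly irreducible} if its digraph is strongly connected, and {\em weakly primitive} if the digraph is also aperiodic. Tensors of dimension one count as weakly irreducible.
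\item $T$ is {\em strictly nonnegative} if no row is zero. The {\em core} $K$ of $T$ is the union of all sets $I$ for which $T_I$ is strictly nonnegative.
\item The {\em blocks} of $T$ are the maximal sets $I$ for which $T_I$ is weakly irreducible. A block is {\em trivial} if $|I|=1$ and $T_I=0$.
\end{itemize}
\end{Definition}

The procedure of \cite[Section 5]{hhq} splits the index set into strong components, passes to the induced tensors, and repeats. It never separates a set that induces a weakly irreducible tensor, so it produces exactly the blocks. A nontrivial block induces a strictly nonnegative tensor and therefore lies in $K$.

\begin{Theorem}[\cite{fgh,hhq}]\label{known}
For every nonnegative tensor $T$, $\rho(T)$ is the maximum of $\rho(T_I)$ over the blocks $I$. If $T$ is weakly irreducible and nonzero, then it has a positive eigenvector, unique up to scaling, whose eigenvalue is $\rho(T)$, and $\beta_k\leq\rho(T)\leq\alpha_k$ for every $k$ and every positive starting vector. If $T$ is weakly primitive, then the normalized power method converges to this eigenvector.
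\end{Theorem}

Replace each entry of our random tensor by a sum of Poisson$(c_n/n^d)$ many copies of $W$. This changes the law of $T$ by at most $n^{d+1}(c_n/n^d)^2=o(1)$ in total variation. So we may assume the following description. The rows are independent, and each is a list of Poisson$(c_n)$ many {\em terms}. A term $a$ has a weight $w_a$ distributed as $W$ and uniform indices $a_1,\ldots,a_d$, all independent, and
\[
(Tx^d)_i=\sum_{a\text{ in row }i}w_a\,x_{a_1}\cdots x_{a_d}.
\]
We regard a term in row $i$ as $d$ distinct arcs, from $i$ to $a_1,\ldots,a_d$. Let $\cS(n,z)$ be the same model, except that the number $N$ of terms in a row is Poisson$(z)$ conditioned on being positive. Put
\[
\kappa:=\E N=z/(1-e^{-z})>1.
\]

The function $g(y):=-y^{-d}\log(1-y)=\sum_{j\geq1}y^{j-d}/j$ is strictly convex on $(0,1)$ and tends to infinity at both ends. Define
\begin{equation}\label{cstar}
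c_*:=\min_{0<y<1}g(y).
\end{equation}
For $c\geq c_*$, let $q=q(c)$ be the largest root of $g(q)=c$, and let $\nu=\nu(c)$ be the positive root of the second equation below:
\begin{equation}\label{qnu}
q=1-e^{-cq^d},\qquad \nu=1-e^{-dcq^{d-1}\nu}.
\end{equation}
A statement holds {\em whp on $K\neq\emptyset$} if the probability that $K\neq\emptyset$ and the statement fails tends to zero.

\begin{Lemma}\label{core}
\begin{itemize}
\item[(i)] Whp, $T_I$ is not strictly nonnegative for any $I$ with $1\leq|I|\leq n/(6c)$.
\item[(ii)] Whp, $K=\emptyset$ if $c<c_*$, and $K\neq\emptyset$ if $c>c_*$. For $c\geq c_*$, we have $|K|=(q+o(1))n$ whp on $K\neq\emptyset$.
\item[(iii)] If $c_n=c_*+t/\sqrt n$, then $\Prob(K\neq\emptyset)\to\Phi\big(tq^d\sqrt{(1-q)/q}\big)$, where $q=q(c_*)$ and $\Phi$ is the standard normal distribution function.
\item[(iv)] Given $K\neq\emptyset$ and the set $K$ itself, $T_K$ has the law $\cS(|K|,c_n(|K|/n)^d)$.
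\end{itemize}
\end{Lemma}

\pf (i) The expected number of such sets of size $s$ is at most
\[
\binom ns\big(c_n(s/n)^d\big)^s\leq(ec_ns/n)^s.
\]
For large $n$, this is at most $2^{-s}$ in the stated range, and it tends to zero for each fixed $s$.

(ii) We list the indices as $v_1,\ldots,v_n$. At time $j$, call a row {\em dead} if each of its terms has an index among $v_1,\ldots,v_j$. Let $v_{j+1}$ be the smallest unlisted index whose row is dead. If there is none, take the smallest unlisted index. Let $j^*\leq n$ be the first time at which no unlisted row is dead. By induction, $v_1,\ldots,v_{j^*}$ lie outside $K$. The remaining indices induce a strictly nonnegative tensor, so $|K|=n-j^*$. Let $L(j)$ count the rows that are not dead at time $j$. Then $L(j)<n-j$ for $j<j^*$ and $L(j^*)=n-j^*$. Hence
\[
|K|=\max\{s:\ L(n-s)\geq s\}.
\]

Reveal the numbers of terms first, and at time $j$ reveal only which of the indices $a_l$ equal $v_j$. Each index not yet revealed does so independently with probability $1/(n-j+1)$. Thus the revelation times are independent and uniform on $\{1,\ldots,n\}$. Consequently the process $L(n-s)/n$ has the law of $G_n(1-e^{-c_n(s/n)^d})$, where $G_n$ is the empirical distribution function of $n$ uniform variables on $(0,1)$. For $0<y<1$, the sign of $1-e^{-cy^d}-y$ is that of $c-g(y)$, and at $y=1$ it is negative. The Glivenko--Cantelli theorem and (i) now give (ii).

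(iii) By (i), whp $K\neq\emptyset$ if and only if
\[
\max_{y=s/n\,\geq\,1/(6c_*)}\sqrt n\,\big(G_n(1-e^{-c_ny^d})-y\big)\geq0.
\]
The range contains $q$, since $q\leq c_*q^2$. On this range, the smooth function $1-e^{-c_*y^d}-y$ is negative except for its zero at $q$. By Donsker's theorem, the maximum converges in law to a normal variable with mean $tq^d(1-q)$ and variance $q(1-q)$.

(iv) We have $K=S$ if and only if two conditions hold. The first is that every row in $S$ has a term with all indices in $S$. The second is that there is no nonempty set $I$, disjoint from $S$, in which every row has a term with all indices in $S\cup I$. The second condition involves only rows outside $S$. The claim follows by Poisson thinning. \ep

In view of (iv), most of our work takes place in $\cS(n,z_n)$, where $z_n\to cq^d$ and $n$ now denotes the size of the core. All constants are uniform for $z$ in a compact neighbourhood of $cq^d$ in $(0,\infty)$. Put
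\[
\ell:=\log\log n,\qquad \eta:=\ell^{-2},\qquad \zeta:=\exp(-\ell^4).
\]

\begin{Lemma}\label{graph}
There is $b>0$ such that the digraph of $\cS(n,z_n)$ has the following properties whp.
\begin{itemize}
\item[(i)] All in-degrees and out-degrees are at most $\log n$.
\item[(ii)] Every set $Z$ with $|Z|\leq\zeta n$ spans at most $(1+\eta)|Z|$ arcs.
\item[(iii)] Every set $Z$ with $\zeta n\leq|Z|\leq n/2$ has at least $b|Z|$ out-neighbours outside $Z$.
\end{itemize}
\end{Lemma}

\pf Part (i) follows from Poisson and binomial tail bounds. Given out-degrees at most $\log n$, the expected number of sets of size $s$ that violate (ii) is at most
\[
\Big(\frac{en}{s}\Big)^s\Big(\frac{es\log n}{n}\Big)^{(1+\eta)s}\leq\big(e^3\zeta^\eta\log^2n\big)^s=e^{(3+2\ell-\ell^2)s}.
\]
The sum over $s\geq1$ tends to zero.

Let $\mathcal H(x):=-x\log x-(1-x)\log(1-x)$, and let $s=xn\leq n/2$. If a set $Z$ of size $s$ violates (iii), then all its arcs end in $Z\cup Z'$ for some $Z'$ of size $\lfloor bs\rfloor$. The expected number of such pairs is at most $\exp(s\Psi_b(x))$, where
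\[
\Psi_b(x):=\frac{\mathcal H(x)+\mathcal H(bx)}{x}+\log\E\big[((1+b)x)^{2N}\big].
\]
For $b\leq1/2$, we have $\Psi_b(x)\leq C+\frac12\log x$, which is at most $-1$ on some interval $(0,x_0]$. On $[x_0,1/2]$, the inequality $\mathcal H(x)\leq-2x\log x$ gives $\Psi_0(x)\leq\log\E x^{2N-2}<0$. By continuity, $\sup_{0<x\leq1/2}\Psi_b(x)<0$ for small $b>0$. Summing over $s\geq\zeta n$ proves (iii). \ep

A set of vertices is {\em closed} if no arc leaves it.

\begin{Lemma}\label{giant}
Whp, the digraph of $\cS(n,z_n)$ has a unique closed strong component $B$. It satisfies $|B|>n/2$ and $|B|=(\nu+o(1))n$, and it is aperiodic. Every other strong component has $o(n)$ vertices.
\end{Lemma}

\pf All out-degrees are at least two. By Lemma \ref{graph}(ii) and (iii), every nonempty closed set therefore has more than $n/2$ vertices. So $B$ is unique.

For the sizes, we use a theorem of Penrose \cite[Theorem 2]{pen}. Suppose that the out-degrees are i.i.d., at least two and at most $o(n)$, that their laws converge weakly and their means tend to $\mu$, and that the heads of the arcs are independent and uniform. Then, whp, the largest strong component has $(y+o(1))n$ vertices, where $y=1-e^{-\mu y}>0$, and the second largest has $o(n)$. We apply this after truncating the degrees at $\log n$, with $\mu=dcq^{d-1}$.

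It remains to prove aperiodicity. Starting from vertex $1$, reveal one at a time the rows of vertices that have been reached. The revealed rows are i.i.d., and whp the process can continue for more than $n/2$ steps. Fix $t<1/2$ with $cq^{d-1}t>1/2$. Join $a_1$ and $a_2$ by an undirected edge for every term $a$ in the first $\lfloor tn\rfloor$ rows. This is a supercritical Erd\H os--R\'enyi multigraph. So whp it has a component $D$ with $|D|\geq b'n$, where $b'>0$ is a constant.

Now repeat the following trial $\lceil\log n\rceil$ times. Reveal one more row. If its first term has $a_1\in D$ and the row of $a_2$ is still unrevealed, reveal that row too. The trial succeeds if the latter row has an arc into $D$. Each trial succeeds with conditional probability at least $b'^2/2$, so whp one of them does.

If $1\in B$, then two indices of a revealed term have a common in-neighbour in $B$, and so lie in one cyclic class of $B$. A successful trial thus exhibits an arc inside a cyclic class, which means that the period is one. By symmetry, the expected number of starting vertices for which the procedure fails is $o(n)$. Since $|B|>n/2$, whp it succeeds from some vertex of $B$. \ep

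We return to the original tensor $T$.

\begin{Theorem}\label{partition}
If $c<c_*$, then whp all blocks of $T$ are trivial and $\rho(T)=0$. If $c\geq c_*$, then whp on $K\neq\emptyset$ there is exactly one nontrivial block $B$, the tensor $T_B$ is weakly primitive, and
\[
|B|=(q\nu+o(1))n,\qquad \rho(T)=\rho(T_B).
\]
The event $K\neq\emptyset$ holds whp if $c>c_*$. In the critical window, its limiting probability is given by Lemma \ref{core}(iii).
\end{Theorem}

\pf The first and last claims follow from Lemma \ref{core}. Let $B$ be the closed strong component of the digraph of $T_K$, given by Lemma \ref{giant}. Since $B$ is closed, passing from $T_K$ to $T_B$ deletes no term from a row of $B$. So $T_B$ is weakly primitive. Every nontrivial block lies in a strong component of the digraph of $T_K$. Hence $B$ is a block, and any other nontrivial block has size $o(n)$. Lemma \ref{core}(i) excludes such blocks. \ep

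\begin{Remark}
The first equation in \eqref{qnu} also governs the $2$-core of a random $m$-uniform hypergraph \cite{mol}, whose critical window was found in \cite{dm}. The reduction to an empirical process in Lemma \ref{core} follows the approach of Janson and Luczak \cite{jl}.
\end{Remark}

\section{A Perron--Frobenius theorem on a random tree}

In the variable $u=\log x$, one step of \eqref{pm} is the map
\[
f(u)(v):=\frac1d\log\sum_{a\text{ in row }v}w_ae^{u(a_1)+\cdots+u(a_d)}.
\]
It commutes with the addition of constants. We write
\[
u_0:=\log x^{(0)},\qquad u_k:=f^k(u_0),\qquad r_k:=u_{k+1}-u_k,
\]
and call $r_k$ the {\em residual}. A {\em term kernel} is a Markov kernel $P$ which chooses a term $a$ of the current row with some probability $p_a$, and then one of its $d$ arcs uniformly. Thus each arc has probability at most $1/d$, and
\[
Ph(v)=\sum_a\frac{p_a}d\sum_{l=1}^dh(a_l)\leq Mh(v):=\max_a\frac1d\sum_{l=1}^dh(a_l),
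\]
where $a$ runs over row $v$. The derivative $f'(u)$ is the term kernel with $p_a(u)$ proportional to $w_ae^{u(a_1)+\cdots+u(a_d)}$. This is the link with stochastic control described in \cite{fg}. By integration,
\begin{equation}\label{mv}
f(u)-f(u')=P(u-u'),\qquad\text{where }\ p_a=\int_0^1p_a(u'+s(u-u'))\,ds.
\end{equation}
In particular, $|f^j(u)-f^j(u')|\leq M^j|u-u'|$.

In this section, these operators act on a random tree. Each vertex has $N$ terms with independent weights, as in $\cS(n,z)$, and the $d$ indices of each term are new children. The vertices also carry i.i.d.\ marks, independent of the terms, which supply the initial values. A {\em field} is a function $h$ on the vertices such that $h(v)$ is a fixed measurable function of the marked subtree rooted at $v$. Its values at the children of a vertex are i.i.d.\ and independent of the row of that vertex. In probabilities and expectations, $h$ means the value at the root. We use the Orlicz norm and its quotient by constants:
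\[
\|h\|:=\inf\{s>0:\E e^{|h|/s}\leq2\},\qquad [h]:=\min_{t\in\mathbb R}\|h-t\|.
\]
Let $C_0\geq1$ be an upper bound for $\log_2(2\kappa)$. The next lemma is the source of the iterated logarithm in our results.

\begin{Lemma}\label{hyper}
For every field $h$ and $j\geq0$,
\begin{equation}\label{h1}
\E\exp(d^jM^jh)\leq(\kappa\,\E e^h)^{d^j}.
\end{equation}
Consequently, both $\E M^j|h|$ and $\big\|M^j|h|\big\|$ are at most $C_0\|h\|$, and for $y>0$,
\begin{equation}\label{h2}
\Prob\big(M^j|h|>(C_0+y)\|h\|\big)\leq\exp(-d^jy).
\end{equation}
\end{Lemma}

\pf Let $E_j$ be the left side of \eqref{h1}. Bounding the maximum over the terms by a sum gives $E_{j+1}\leq\kappa E_j^d$. As $d\geq2$, this implies $\kappa E_{j+1}\leq(\kappa E_j)^d$, and \eqref{h1} follows. If $\|h\|=1$, then Markov's inequality gives \eqref{h2}. Jensen's inequality gives $\E\exp(M^j|h|)\leq2\kappa$, and then the other two bounds. \ep

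\begin{Lemma}\label{tight}
If $u_0$ is a field of finite norm, then $\|r_k\|$ and $\E|u_k-\E u_k|$ are bounded in $k$.
\end{Lemma}

\pf For $0<s\leq1$, we have $(\sum_aw_a)^s\leq\sum_aw_a^s$ and $(\sum_aw_a)^{-s}\leq w_1^{-s}$. So $\|f(0)\|<\infty$. The first claim follows from $|r_0|\leq|f(0)|+M|u_0|+|u_0|$ and $|r_k|\leq M^k|r_0|$.

Let $A_1$ and $A_2$ be the averages of $u_k$ over the children in the first and second terms of the root. Then
\[
u_{k+1}\geq A_1-|\log w_1|+{\bf1}_{\{N\geq2\}}\big((A_2-A_1)_+-|\log w_2|\big).
\]
Taking expectations gives
\[
\tfrac12\Prob(N\geq2)\,\E\big(|A_2-A_1|\ \big|\ N\geq2\big)\leq\E r_k+C\leq C.
\]
By Jensen's inequality, applied conditionally on one child, the conditional expectation on the left is at least $\E|u_k-\E u_k|/d$. \ep

We now show that any two orbits approach each other modulo constants.

\begin{Proposition}\label{contr}
Let $u_0$ and $u_0'$ be fields of finite norm, and let $\delta_k:=f^k(u_0)-f^k(u_0')$. There is an integer $J$, which depends on the two fields only through a bound on their norms, such that
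\[
[\delta_{k+J}]\leq\tfrac12[\delta_k]\qquad\text{for all }k\geq0.
\]
\end{Proposition}

\pf Fix $k$. No constant below depends on $k$. We may assume $[\delta_k]=\|\delta_k-t\|>0$. Put $h_j:=(\delta_{k+j}-t)/[\delta_k]$. Then $\|h_0\|=1$ and $h_{j+1}=P_jh_j$, where $P_j$ is the kernel \eqref{mv} for $u_{k+j}$ and $u'_{k+j}$. Hence $|h_j|\leq M^j|h_0|$ and $\|h_j\|\leq C_0$.

For $0<\varepsilon<1/2$, call $j$ {\em spread} if two independent copies of $h_j$ differ by more than $\varepsilon$ with probability greater than $\varepsilon$. Steps 1--3 show that the number of spread indices is bounded by a constant $J_\varepsilon$.

{\em Step 1: a martingale.} Fix $L$. Given the tree, let $V_L$ be the root, and for $j=L-1,\ldots,0$ draw the child $V_j$ of $V_{j+1}$ according to $P_j$. Let $\varphi(x):=\sqrt{1+x^2}$. By convexity, the field
\[
g_j:=P_j\varphi(h_j)-\varphi(h_{j+1})
\]
is nonnegative. Since $1\leq\varphi(x)\leq1+|x|$, telescoping gives
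\begin{equation}\label{mart}
\sum_{j<L}\E g_j(V_{j+1})=\E\varphi(h_0(V_0))-\E\varphi(h_L(V_L))\leq\E M^L|h_0|\leq C_0.
\end{equation}

{\em Step 2: the subtree seen by the walk.} Fix $j<L$. The vertex $V_{j+1}$ has depth $D:=L-j-1$. Put $\xi:=(u_{k+j+1},u'_{k+j+1})$. Let $G$ be the event that both coordinates of $\xi$ are within $s$ of their means. By Lemma \ref{tight}, $\Prob(G^c)\leq C/s$, and so $\|{\bf1}_{G^c}\|\leq1/\log(1+s/C)$. For large $s$, Lemma \ref{hyper} gives
\begin{equation}\label{half}
\Prob(G\text{ fails at }V_{j+1})\leq\E M^D{\bf1}_{G^c}\leq\tfrac12.
\end{equation}

For a vertex $v$ of depth $D$, let $\pi(v)$ be the probability, given the tree, that $V_{j+1}=v$. It is determined by the rows at depths less than $D$ and the values of $\xi$ at depth $D$. Change each coordinate of $\xi(v)$ by at most $\Delta$, and keep the other data fixed. At the ancestor $i\geq0$ levels above $v$, the values of $u_{k+j+1+i}$ and $u'_{k+j+1+i}$ change by at most $d^{-i}\Delta$. So the logarithm of the probability of stepping to that ancestor changes by at most $d^{-i}\Delta$. In total, $\log\pi(v)$ changes by at most $2\Delta$.

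Therefore, given everything outside the subtree at $v$, the number $\pi(v)$ varies by a factor of at most $e^{4s}$ as long as $G$ holds at $v$. That subtree is independent of the rest and has the law of the whole tree. For every event $G'\subseteq G$, it follows that
\[
\E\big[\pi(v){\bf1}_{G'}(v)\big]\geq e^{-4s}\,\Prob(G')\,\E\big[\pi(v){\bf1}_G(v)\big].
\]
We sum over all possible positions $v$ at depth $D$, with $\pi(v)=0$ if $v$ is absent. By \eqref{half},
\begin{equation}\label{doeblin}
\Prob(G'\text{ holds at }V_{j+1})\geq\tfrac12e^{-4s}\,\Prob(G').
\end{equation}

{\em Step 3: few indices are spread.} Let $j$ be spread. Let $G'$ be the event that $G$ holds and that the first term $a$ of the root satisfies
\[
|h_j(a_1)-h_j(a_2)|>\varepsilon,\qquad\max_l|h_j(a_l)|\leq s,\qquad p_a\geq1/s\ \text{ under }P_j.
\]
The probability $p_a$ depends only on the row of the root and on the centred values of $u_{k+j}$ and $u'_{k+j}$ at its children. These are tight by Lemma \ref{tight}, and so is $h_j$. Hence $\Prob(G')\geq\varepsilon/2$ for a large $s$ depending on $\varepsilon$ but not on $j$ or $L$. On $G'$, convexity gives
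\[
g_j\geq p_a\Big(\frac1d\sum_l\varphi(h_j(a_l))-\varphi\Big(\frac1d\sum_lh_j(a_l)\Big)\Big).
\]
As $\varphi$ is strictly convex, the right side is at least a positive constant depending on $\varepsilon$ and $s$. By \eqref{doeblin}, each spread $j<L$ contributes at least a fixed positive amount to \eqref{mart}. Since $L$ is arbitrary, there are at most $J_\varepsilon$ spread indices.

{\em Step 4: from probability to norm.} Put $\sigma:=2C_0$, and choose $j_0$ with $d^{j_0}\geq2\sigma$. Some $j$ with $j_0\leq j\leq J:=j_0+J_\varepsilon$ is not spread. So $\Prob(|h_j-t'|>\varepsilon)\leq\varepsilon$ for some constant $t'$. Since $\Prob(|h_j|>2C_0)\leq2e^{-2}<1/2$, we have $|t'|\leq3C_0$. By \eqref{h1} and Jensen's inequality, $\E e^{2\sigma|h_j|}\leq(2\kappa)^{2\sigma}$. The Cauchy--Schwarz inequality gives
\[
\E e^{\sigma|h_j-t'|}\leq e^{\sigma\varepsilon}+\sqrt\varepsilon\,e^{3C_0\sigma}(2\kappa)^\sigma.
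\]
We fix $\varepsilon$ so small that the right side is at most $2$. Then $\|h_j-t'\|\leq1/(2C_0)$. Finally, $|h_J-t'|\leq M^{J-j}|h_j-t'|$, and Lemma \ref{hyper} yields $[h_J]\leq1/2$. \ep

\begin{Theorem}\label{tree}
Let $u_0$ consist of independent copies of $\log Y$. There are $\gamma=\gamma(z)\in\mathbb R$, $\theta\in(0,1)$ and a field $U$ of finite norm such that $f(U)=U+\gamma$ and
\begin{equation}\label{geo}
\|r_k-\gamma\|+\|u_k-k\gamma-U\|\leq C\theta^k\qquad\text{for all }k\geq0.
\end{equation}
The number $\gamma$ and the law of $U$ are continuous in $z$.
\end{Theorem}

\pf Proposition \ref{contr}, applied to $u_1$ and $u_0$, and Lemma \ref{tight} give constants $t_k$ with $\|r_k-t_k\|\leq C\theta^k$. Also $\|r_{k+1}-t_k\|\leq C_0\|r_k-t_k\|$. So $|t_{k+1}-t_k|\leq C\theta^k$, and $t_k$ has a limit $\gamma$. Put $U:=u_0+\sum_{k\geq0}(r_k-\gamma)$. The series converges in norm and almost surely. This gives \eqref{geo} and $f(U)=U+\gamma$.

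For fixed $k$, the first $k+1$ levels of the tree depend continuously on $z$ in total variation. Since the norms are uniformly bounded, $\E r_k$ and the law of $u_k$ are continuous in $z$. The bound \eqref{geo} is uniform in $z$, so the same holds for the limits. \ep

The theorem solves a recursive distributional equation in the sense of \cite{ab}.

\begin{Corollary}\label{rde}
Let $c\geq c_*$. There are $\lambda=\lambda(c)>0$ and a random variable $X\geq0$ such that $\Prob(X>0)=q$, the law of $X$ given $X>0$ is admissible, and
\begin{equation}\label{eq-rde}
\lambda X^d\ \overset{\rm law}{=}\ \sum_{a=1}^{\Pi}W_aX_{a,1}\cdots X_{a,d}.
\end{equation}
Here $\Pi$ is Poisson$(c)$, the $W_a$ are copies of $W$, the $X_{a,l}$ are copies of $X$, and all are independent. These conditions determine $\lambda$, and determine the law of $X$ up to scaling. With $z=cq^d$, we have $\lambda=e^{d\gamma(z)}$ and
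\begin{equation}\label{bounds}
\exp\E\log(W_1+\cdots+W_N)\leq\lambda<cq^{d-1}\,\E W.
\end{equation}
\end{Corollary}

\pf If $\Prob(X>0)=q$, then the number of nonzero summands is Poisson$(z)$. Both sides of \eqref{eq-rde} are then positive with probability $q$. Conditioned on this, the equation says that $f$ maps i.i.d.\ values with the law of $\log X$ to values with the same law shifted by $d^{-1}\log\lambda$. So Theorem \ref{tree} gives existence.

Consider two solutions, written in logarithmic form as $(\gamma,U)$ and $(\gamma',U')$. Use their laws for two independent initial marks $u_0$ and $u_0'$. Then $u_k$ has the law of $U+k\gamma$, and $u_k'$ that of $U'+k\gamma'$. Since $\|u_k-u_k'\|$ is bounded, $\gamma=\gamma'$. By Proposition \ref{contr}, $u_k-u_k'$ tends in $L^1$ to the constant $\E U-\E U'$. This proves uniqueness.

Convexity gives $f(U)\geq f(0)+f'(0)U$. At the root, $f'(0)$ depends only on the row of the root. Taking expectations gives $\gamma\geq\E f(0)$, which is the lower bound. For the upper bound, assume $\E W<\infty$. For $0<s\leq1$,
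\[
\lambda^s\,\E e^{dsU}\leq\kappa\,\E W^s\,(\E e^{sU})^d,
\]
with equality for $s=1$. Starting from a small $s$ and iterating, we get $\E e^{dU}<\infty$. Thus $\lambda=\kappa\,\E W\,(\E e^U)^d/\E e^{dU}$. The variable $U$ is not constant, because $W_1+\cdots+W_N$ is not. As $\kappa=cq^{d-1}$, the strict inequality follows. \ep

\begin{Remark}
The proof of Proposition \ref{contr} follows a pattern known for linear Markov operators, where a gain of integrability together with ergodicity yields a spectral gap \cite{mic}. Step 2 is a bounded distortion estimate of the kind used for transfer operators. Both Lemma \ref{hyper} and Step 2 need $d\geq2$.
\end{Remark}

\section{The residual of the power method on the core}

We now work in $\cS(n,z_n)$, with $\gamma=\gamma(z_n)$. Put
\[
k_n:=\lceil\log_d\log n\rceil.
\]
The {\em $k$-exploration} from $i$ reveals, in breadth-first order, the rows of all vertices within distance $k$ from $i$, and the initial values of the vertices that it meets. It determines $r_k(i)$. A revealed arc is a {\em collision} if its head has been met before. We call $i$ {\em $k$-clean} if its $k$-exploration has no collision.

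Give independent uniform labels to the vertices of the tree of Section 3 other than the root, which is labelled $i$. This couples the tree with the exploration until the first collision. So, for any event determined by the exploration, the probability that it occurs and $i$ is $k$-clean is at most its probability on the tree.

The revealed out-degrees are i.i.d.\ with an exponential moment. For some $A'$, the first $t$ rows therefore have at most $A't$ arcs, except with probability $e^{-2t}$. Use this for all $t\geq\log n$. With probability $1-O(n^{-2})$, the $k$-exploration from $i$ then has at most $(2A')^{k+1}\lceil\log n\rceil$ arcs for every $k$. For $k\geq k_n$, this is at most $A^k$, where $A\geq d\kappa$ is a constant. Put
\[
R:=\Big\lfloor\frac{\log n}{5\log A}\Big\rfloor,\qquad\text{so that }A^R\leq n^{1/5}.
\]
The $R$-exploration from a given vertex has a collision with probability $O(n^{-3/5})$, and two collisions with probability $O(n^{-6/5})$. So whp all explorations obey the size bound, and no $R$-exploration has more than one collision.

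\begin{Proposition}\label{upper}
There is $\theta_1\in(0,1)$ such that, whp,
\[
\|r_k-\gamma\|_\infty\leq C\theta_1^{\,k-k_n}\qquad\text{for all }k_n\leq k\leq R.
\]
\end{Proposition}

\pf We may assume $\theta\geq2/3$ in \eqref{geo}. On the tree, $|r_k-\gamma|\leq M^{k_n}|r_{k-k_n}-\gamma|$. By \eqref{h2} with $y=2$ and \eqref{geo}, this exceeds $C\theta^{k-k_n}$ with probability at most $\exp(-2d^{k_n})\leq n^{-2}$. A union bound proves the claim at every $k$-clean vertex.

For the other vertices, we first show that their clean descendants are not exceptional. Given $k$ and $j\leq k$, call $v$ {\em $j$-bad} if it is $j$-clean and $|r_j(v)-\gamma|>Ck^2\theta^j$, with $C$ as in \eqref{geo}. This has probability at most $2e^{-k^2}$. We claim that whp there are no $k_n\leq k\leq R$, $s\leq k$, $i$ and $v$ such that
\begin{itemize}
\item[($\star$)] $i$ is not $k$-clean, $v$ is within distance $s$ from $i$, and $v$ is $(k-s)$-bad.
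\end{itemize}
Fix $k$, $s$ and $v$. Perform the $(k-s)$-exploration from $v$, and suppose that $v$ is bad. Then choose $i$ uniformly and perform the $k$-exploration from $i$, revealing only new rows. Stop if either exploration exceeds $A^k$ arcs. Count a {\em hit} whenever $i$, or the head of a newly revealed arc, has been met before. The first exploration is a tree. So in the union of the two, the number of vertices minus the number of arcs equals two minus the number of hits.

Under ($\star$), the union is the graph explored from $i$, which has at least as many arcs as vertices. Thus there are at least two hits. This has conditional probability at most $CA^{4k}/n^2$. Summing over the $n^2$ pairs and over $s$ and $k$ gives $C\sum_{k\geq k_n}(k+1)A^{4k}e^{-k^2}=o(1)$. The claim follows.

Now let $i$ be a vertex that is not $k$-clean. The graph explored from $i$ is an out-tree together with one more arc. Let $\mathcal P$ be the tree path from $i$ to the tail of that arc. Suppose that a walk of length $s\leq k$ from $i$ ends at a vertex which is not $(k-s)$-clean. The exploration from that vertex must use the extra arc, so the vertex lies on $\mathcal P$. In the explored graph, a vertex on $\mathcal P$ has at most one arc into $\mathcal P$, and a vertex off $\mathcal P$ has none. So there is at most one such walk of each length $s$. Under any sequence of term kernels, it has probability at most $d^{-s}$.

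By \eqref{mv}, $r_{j+1}=P_jr_j$ for term kernels $P_j$. Walk from $i$ using $P_{k-1},\ldots,P_0$, and stop at the first time $s$ at which the current vertex is $(k-s)$-clean, or else at time $k$. Optional stopping and the claim give
\[
|r_k(i)-\gamma|\leq\sum_{s=1}^kd^{1-s}\,Ck^2\theta^{k-s}+d^{-k}\|r_0-\gamma\|_\infty.
\]
The entries of $u_0$ and $f(0)$ have exponential tails, so $\|r_0-\gamma\|_\infty\leq C\log n$ whp. The right side is therefore at most $Ck^2\theta^k+Cd^{k_n-k}$. We take $\theta_1:=\sqrt\theta$. \ep

The delay $k_n$ cannot be removed. It is caused by rare regions in which every row has a single term.

\begin{Proposition}\label{lower}
There is $\chi>0$ such that, whp,
\[
\max_{i\in B}r_k(i)-\min_{i\in B}r_k(i)\geq C^{-1}d^{-(k-k_n)}\qquad\text{for all }k_n\leq k\leq k_n+\chi\log n.
\]
\end{Proposition}

\pf We argue first on the tree. Let $s_-$ and $s_+$ be the means of $r_0$ given that the root has one term and two terms, respectively. They do not depend on $z$, and $s_-<s_+$, since a second term strictly increases $f$. Choose $p\in(0,1)$ below each of $\Prob(N=1)$, $\Prob(r_0\leq s_-)$ and $\Prob(r_0\geq s_+)$. Put $k_0:=k_n-C_1$, where the integer constant $C_1$ is so large that $p^{2d^{k_0}}\geq n^{-1/20}$.

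At a vertex with one term, $r_{j+1}$ is the average of $r_j$ over the children. If all vertices of depth less than $k_0$ have one term, then $r_{k_0}$ is the average of $d^{k_0}$ independent copies of $r_0$. There are fewer than $d^{k_0}$ such vertices. So each of the events $r_{k_0}\leq s_-$ and $r_{k_0}\geq s_+$ has probability at least $n^{-1/20}$.

Let $k=k_0+j$. Condition on the first $j$ vertices of the leftmost ray having one term, and let $v$ be the next vertex of the ray. Then $r_k=d^{-j}r_{k_0}(v)+S$ at the root, where $S$ is independent of the subtree at $v$. Let $\mu_j$ be a median of $S$. Without the conditioning, each of the events
\begin{equation}\label{two}
r_k\leq\mu_j+d^{-j}s_-,\qquad r_k\geq\mu_j+d^{-j}s_+
\end{equation}
has probability at least $\frac12p^jn^{-1/20}$. For small $\chi$, this is at least $n^{-1/10}$, and $k\leq R$, throughout the stated range.

In the finite model, start at vertex $1$ and follow only first terms, to depth $\lceil\frac15\log_dn\rceil$. Then perform an $R$-exploration from each endpoint. On the tree, this reveals $O(n^{2/5})$ vertices in expectation, so whp their labels are distinct. We thus obtain at least $n^{1/5}$ independent copies of the tree, to the required depth. Except with probability $2R\exp(-n^{1/10})$, for each $k$ both events in \eqref{two} occur among these copies.

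So whp, for every $k$ in the range, $r_k$ varies by at least $d^{-j}(s_+-s_-)$ on the set reachable from vertex $1$. By symmetry, whp this is true for all but $o(n)$ starting vertices, and hence for some vertex of $B$. The set reachable from that vertex is $B$. \ep

\section{The limit of the spectral radius and of a Perron vector}

A small residual does not by itself place an iterate near an eigenvector, since distant parts of the tensor could be wrongly scaled against each other. In this section, we exclude that possibility. We continue in $\cS(n,z_n)$. The first lemma holds for all term kernels at once, so the kernel may depend on the tensor.

\begin{Lemma}\label{escape}
Suppose that (i) and (ii) of Lemma \ref{graph} hold and that $n$ is large. Let $H:=\lceil4\log n\rceil$. For every term kernel, every set $Z$ with $|Z|\leq\zeta n$ and every starting vertex, the expected time to leave $Z$ is at most $2H$.
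\end{Lemma}

\pf It suffices to show that the walk stays in $Z$ for $H$ steps with probability at most $1/2$. Among the first $H$ steps, we count only those taken before the step that leaves $Z$. For an arc $e$ spanned by $Z$, let $y_e$ be the expected number of counted steps along $e$. Then $\sum_ey_e\leq H$.

Call a set of arcs {\em independent} if each arc can be assigned to one of its two ends so that no vertex receives two arcs. These sets form a transversal matroid. The rank of a set of arcs is the sum, over its connected components, of the smaller of the number of vertices and the number of arcs. By Lemma \ref{graph}(ii), every set of $s$ arcs inside $Z$ has rank at least $s/(1+\eta)$. The greedy algorithm gives an independent set $F$ which contains a basis of each level set $\{e:y_e>t\}$. Integrating over $t$, we obtain
\[
\sum_{e\notin F}y_e\leq\eta H.
\]

Fix an assignment for $F$. An arc of $F$ has type 1 if it is assigned to its head and is not a loop, and type 2 otherwise. The other arcs inside $Z$ have type 3. Let $n_2$ and $n_3$ be the expected numbers of counted steps of types 2 and 3. At most one arc of type 2 leaves a vertex, and it has probability at most $1/2$. No such arc leaves the head of an arc of type 1. Hence $n_2\leq\frac12(1+n_2+n_3)$, and so
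\[
n_2+n_3\leq1+2\eta H\leq3\eta H.
\]
With probability at least $3/4$, there are therefore at most $12\eta H$ counted steps of types 2 and 3.

At most one arc of type 1 enters a vertex. Reading a walk backwards, we see that it is determined by its last vertex and by the positions and arcs of its steps of types 2 and 3. So the number of walks of length $H$ in $Z$ with at most $12\eta H$ such steps is at most
\[
n\sum_{s\leq12\eta H}\binom Hs(\log n)^s=ne^{o(H)},
\]
because $\eta\ell\to0$. Each has probability at most $2^{-H}$, and $ne^{o(H)}2^{-H}\to0$. The probability of staying in $Z$ is thus at most $1/4+o(1)$. \ep

\begin{Lemma}\label{inverse}
Let $P:=f'(u_R)$ and $\Gamma:=\exp(\ell^{10})=n^{o(1)}$. Whp,
\[
\spn(\delta)\leq\Gamma\spn(\delta-P\delta)\qquad\text{for all }\delta\in\mathbb R^n.
\]
\end{Lemma}

\pf Call a vertex {\em good} if each of its arcs has probability at least $p_0:=\exp(-\ell^5)$ under $P$. This is decided by its $R$-exploration. For a term $a$ in row $v$,
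\[
-\log p_a=d\big(u_{R+1}(v)-R\gamma\big)-\log w_a-\sum_l\big(u_R(a_l)-R\gamma\big).
\]
On the tree, all the summands have uniformly exponential tails by \eqref{geo}. So a given vertex fails to be good with probability at most $C\exp(-\ell^5/C)+O(n^{-3/5})$. By Markov's inequality, whp at most $b\zeta n/(2\log n)$ vertices are not good. Assume this and the conclusions of Lemma \ref{graph}.

Let $\varepsilon:=\spn(\delta-P\delta)$. The vector $\delta-P\delta$ is nonnegative where $\delta$ is largest and nonpositive where $\delta$ is smallest. So $\|\delta-P\delta\|_\infty\leq\varepsilon$. Subtract a constant so that $\max\delta=0$, and put
\[
t_s:=2H\varepsilon(2/p_0)^s,\qquad Z_s:=\{i:\delta_i\geq-t_s\}.
\]
Suppose that $|Z_0|\leq\zeta n$. Run the walk from a maximizer of $\delta$ until it leaves $Z_0$. By Lemma \ref{escape} and optional stopping, the expected final value of $\delta$ is at least $-2H\varepsilon$. This contradicts the definition of $Z_0$. Hence $|Z_0|>\zeta n$.

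If $i\in Z_s$, then $(P\delta)_i\geq-t_s-\varepsilon\geq-2t_s$. If $i$ is also good, then all its out-neighbours lie in $Z_{s+1}$, because $\delta\leq0$. The vertices that are not good have at most $b\zeta n/2$ out-neighbours in total. By Lemma \ref{graph}(iii), $|Z_{s+1}|\geq(1+b/2)|Z_s|$ as long as $|Z_s|\leq n/2$. So $|Z_s|>n/2$ for some $s=O(\ell^4)$.

Thus more than half of the entries of $\delta$ are within $\varepsilon\exp(O(\ell^9))$ of the maximum. The same argument for $-\delta$ shows that more than half are that close to the minimum. Some entry has both properties, and the lemma follows. \ep

\begin{Proposition}\label{exact}
Whp, there are $u^*\in\mathbb R^n$ and $\gamma^*\in\mathbb R$ with
\[
f(u^*)=u^*+\gamma^*,\qquad \spn(u^*-u_R)\leq C\Gamma\theta_1^{\,R-k_n}.
\]
\end{Proposition}

\pf We work in $\mathbb R^n$ modulo constants, with the norm $\spn$. By Lemma \ref{inverse}, $I-P$ has an inverse of norm at most $\Gamma$ on this space. Write $f(u_R+\delta)=f(u_R)+P\delta+Q(\delta)$. The second derivative of a coordinate of $f$ in the direction $\delta$ is $1/d$ times a variance of the sums $\sum_l\delta(a_l)$. Hence $0\leq Q(\delta)\leq d\spn(\delta)^2$.

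The vector $u^*=u_R+\delta$ solves the equation for some $\gamma^*$ if and only if
\[
\delta=(I-P)^{-1}\big(r_R+Q(\delta)\big).
\]
By Proposition \ref{upper}, $\spn(r_R)\leq\varepsilon:=C\theta_1^{R-k_n}$. This is at most a negative power of $n$, so $4d\Gamma^2\varepsilon\leq1$ for large $n$. The right side of the last display then maps the ball of radius $2\Gamma\varepsilon$ into itself. Brouwer's theorem gives a fixed point. \ep

We can now state the limit theorem for the original tensor $T$.

\begin{Theorem}\label{limit}
Let $c\geq c_*$, and let $\lambda(c)$ and $X$ be as in Corollary \ref{rde}. The following hold whp on $K\neq\emptyset$, and hence whp if $c>c_*$.
\begin{itemize}
\item[(i)] $\rho(T)=\lambda(c)+o(1)$.
\item[(ii)] The eigenvalue $\rho(T)$ has a nonnegative eigenvector $x^*$ with support $K$, such that the empirical distribution of the $n$ entries of $x^*$ is within $o(1)$ of the law of $X$ in the L\'evy metric.
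\end{itemize}
If $c_n=c_*$ for all $n$, then $\rho(T)$ converges in law to a variable that takes the values $0$ and $\lambda(c_*)>0$ with probability $1/2$ each.
\end{Theorem}

\pf Condition on $K$ and apply the preceding results to $T_K$. Put $x^*:=e^{u^*}$ on $K$ and $x^*:=0$ elsewhere. By the maximality of $K$, no row outside $K$ has a term with all indices in $K$. So $x^*$ is an eigenvector of $T$ with eigenvalue $e^{d\gamma^*}$. Its restriction to the closed set $B$ is a positive eigenvector of $T_B$. By Theorems \ref{known} and \ref{partition}, $e^{d\gamma^*}=\rho(T_B)=\rho(T)$ and $\min r_R\leq\gamma^*\leq\max r_R$. Proposition \ref{upper} and the continuity of $\gamma(z)$ give (i).

By Proposition \ref{exact}, we can add a constant to $u^*$ so that $\|u^*-(u_R-R\gamma)\|_\infty=o(1)$. For fixed $k$, the $k$-explorations from two given vertices can be coupled whp with two independent trees. By Chebyshev's inequality, the empirical distribution of $u_k-k\gamma$ on $K$ therefore approaches its law on the tree. By \eqref{geo}, for every $\varepsilon>0$ the expected fraction of vertices at which $u_R-R\gamma$ and $u_k-k\gamma$ differ by more than $\varepsilon$ is at most $C\theta^k/\varepsilon+o(1)$. Letting $k\to\infty$, we find that the empirical distribution of $u^*$ tends to the law of $U$ for $z=cq^d$. Since $|K|/n\to q$, this gives (ii), after a scaling to match the normalization of $X$. The last claim follows from (i) and Lemma \ref{core}(iii). \ep

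\begin{Example}
Let $m=3$ and $W=1$. Then $c_*\approx2.455$, $q(c_*)\approx0.715$ and $\nu(c_*)\approx0.97$. So the nontrivial block contains about $69\%$ of the indices when it first appears. By \eqref{bounds}, the limit of the spectral radius jumps at $c_*$ from $0$ to a number between $1.55$ and $1.76$. For every $c\geq c_*$, we have $\lambda(c)<cq<c$. For zero-one matrices with $c>1$, in contrast, the limit equals $c$ \cite[Theorem 2.6]{coste}.
\end{Example}

\section{An algorithm and its number of iterations}

Theorem \ref{partition} suggests the following form of the method of \cite{hhq}. Its input is the list of nonzero entries of $T$, a positive vector $x^{(0)}$ and a tolerance $\varepsilon>0$.

\begin{Algorithm}\label{algo}(Spectral radius of a sparse nonnegative tensor)
\begin{description}
\item[Step 1] While some row is zero, delete its index and all entries in which that index occurs. The remaining set is $K$. If $K=\emptyset$, output $0$ and stop.
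\item[Step 2] Find a closed strong component $B$ of the digraph of $T_K$. Compute the core of $T_{K\setminus B}$ by the deletions of Step 1. If it is nonempty, use the general algorithm of \cite{hhq} instead.
\item[Step 3] Run the power method \eqref{pm} for $T_B$ from the restriction of $x^{(0)}$ to $B$. Stop at the first index $k=\tau_\varepsilon$ with $\alpha_k-\beta_k\leq\varepsilon$, and output $[\beta_k,\alpha_k]$.
\end{description}
\end{Algorithm}

If Step 3 is reached, then $B$ is the only nontrivial block. So the output interval contains $\rho(T)$, whether or not $T$ is random. The next theorem gives the running time on the random tensor. In it, $x^{(k)}$, $\alpha_k$ and $\beta_k$ refer to $T_B$.

\begin{Theorem}\label{main}
Let $m\geq3$ and $c\geq c_*$, and let $W$ and $Y$ be admissible. There are positive constants $C$, $\chi$, $\chi'$, $\varepsilon_0$ and $\theta_1<1$ such that the following hold whp on $K\neq\emptyset$, and hence whp if $c>c_*$.
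\begin{itemize}
\item[(i)] Let $k=\lceil\log_{m-1}\log n\rceil+j$, where $0\leq j\leq\chi\log n$. Both $\alpha_k-\beta_k$ and the Hilbert distance from $x^{(k)}$ to the positive eigenvector of $T_B$ lie between $C^{-1}(m-1)^{-j}$ and $C\theta_1^{\,j}$.
\item[(ii)] Algorithm \ref{algo} reaches Step 3. For all $n^{-\chi'}\leq\varepsilon\leq\varepsilon_0$,
\[
C^{-1}\log\frac1\varepsilon\ \leq\ \tau_\varepsilon-\log_{m-1}\log n\ \leq\ C\log\frac1\varepsilon,
\]
and the algorithm uses $O\big(n(\log\log n+\log(1/\varepsilon))\big)$ arithmetic operations and root extractions.
\end{itemize}
\end{Theorem}

\pf Condition on $K$. Replacing $n$ by $|K|=(q+o(1))n$ lowers $k_n$ by at most one, which affects only the constants. Since $B$ is closed in the digraph of $T_K$, the iterates for $T_B$ are the restrictions of those for $T_K$. Write $\spn_B$ for the span over $B$. Then
\[
\log\alpha_k=d\max_Br_k,\qquad\log\beta_k=d\min_Br_k,
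\]
and the Hilbert distance in (i) is $\spn_B(u_k-u^*)$. By \eqref{mv}, $\alpha_k$ is nonincreasing and $\beta_k$ is nondecreasing. By Proposition \ref{upper}, both lie between positive constants for $k\geq k_n$. So $\alpha_k-\beta_k$ and $\spn_B(r_k)$ agree up to constant factors for these $k$.

Decrease the constant $\chi$ of Proposition \ref{lower} so that $\chi\log n\leq R/2$. That proposition and \eqref{mv} give
\[
C^{-1}d^{-j}\leq\spn_B(r_k)\leq2\spn_B(u_k-u^*).
\]
On the other hand, Propositions \ref{upper} and \ref{exact} give
\[
\spn_B(u_k-u^*)\leq\sum_{i=k}^{R-1}\spn(r_i)+\spn(u_R-u^*)\leq C\theta_1^{\,j}+C\Gamma\theta_1^{\,R-k_n}\leq C\theta_1^{\,j},
\]
where we used $\Gamma=n^{o(1)}$ and $j\leq R/2$. This proves (i).

If the core of $T_{K\setminus B}$ were nonempty, a closed strong component of its digraph would induce a nonzero weakly irreducible tensor. It would then lie in a second nontrivial block, contrary to Theorem \ref{partition}. So Step 3 is reached. The bounds on $\tau_\varepsilon$ follow from (i) and the monotonicity of $\alpha_k-\beta_k$. Whp, $T$ has $O(n)$ nonzero entries. So Steps 1 and 2, and each iteration of Step 3, take $O(n)$ operations. \ep

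\begin{Remark}
(i) The R-linear bounds of \cite{fgh,hhq,lins} hold for each fixed tensor in the classes treated there, with constants that depend on the tensor. Theorem \ref{main} holds for most tensors of a random family. Its constants do not depend on $n$, and it also bounds the error from below. (ii) The method of \cite{hhq} can add the identity tensor to ensure weak primitivity. By Theorem \ref{partition}, this is whp unnecessary here, and Theorem \ref{main} concerns the method without the shift. (iii) The passage from the doubly exponential tail \eqref{h2} to a threshold at $\log_d\log n$ is familiar from balanced allocations \cite{abku}.
\end{Remark}

\section{Conclusions and remarks}

We have described the partition, the spectral radius and the running time of the power method for tensors of order at least three whose entries are independent, with admissible nonzero values and a bounded mean number of them per row. The spectral radius is whp zero below $c_*$ and tends to $\lambda(c)$ above it, with a jump at the threshold. On the one nontrivial block, the dimension enters the number of iterations through the additive term $\log_{m-1}\log n$. Such slow growth is in line with the nearly constant iteration counts reported in \cite{hhq}, although those experiments are too small to test an asymptotic statement.

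Several questions remain open. Theorem \ref{main} covers accuracies down to a negative power of $n$. Beyond that range, the method converges by weak primitivity, but we have not proved a rate independent of $n$. We have also not identified the best value of $\theta_1$ or the fluctuations of $\rho(T)$ around $\lambda(c)$. Finally, our proofs use bounded $c_n$ and independent rows, so they do not cover denser tensors or symmetric ones.

\begin{thebibliography}{99}
\bibitem{ab} D. Aldous and A. Bandyopadhyay, A survey of max-type recursive distributional equations, Ann. Appl. Probab., 15 (2005), 1047--1110.
\bibitem{abku} Y. Azar, A. Broder, A. Karlin and E. Upfal, Balanced allocations, SIAM J. Comput., 29 (1999), 180--200.
\bibitem{bcn} C. Bordenave, S. Coste and R. R. Nadakuditi, Detection thresholds in very sparse matrix completion, Found. Comput. Math., 23 (2023).
\bibitem{cpz} K. C. Chang, K. Pearson and T. Zhang, Perron--Frobenius theorem for nonnegative tensors, Commun. Math. Sci., 6 (2008), 507--520.
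\bibitem{coste} S. Coste, Sparse matrices: convergence of the characteristic polynomial seen from infinity, arXiv:2106.00593.
\bibitem{dm} A. Dembo and A. Montanari, Finite size scaling for the core of large random hypergraphs, Ann. Appl. Probab., 18 (2008), 1993--2040.
\bibitem{fg} S. Friedland and S. Gaubert, Spectral inequalities for nonnegative tensors and their tropical analogues, arXiv:1804.00204.
\bibitem{fgh} S. Friedland, S. Gaubert and L. Han, Perron--Frobenius theorem for nonnegative multilinear forms and extensions, Linear Algebra Appl., 438 (2013), 738--749.
\bibitem{hhq} S. Hu, Z.-H. Huang and L. Qi, Finding the spectral radius of a nonnegative tensor, arXiv:1111.2138. Journal version: Strictly nonnegative tensors and nonnegative tensor partition, Sci. China Math., 57 (2014), 181--195.
\bibitem{hq} S. Hu and L. Qi, A necessary and sufficient condition for existence of a positive Perron vector, arXiv:1511.07759.
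\bibitem{jl} S. Janson and M. J. Luczak, A simple solution to the $k$-core problem, Random Structures Algorithms, 30 (2007), 50--62.
\bibitem{karp} R. M. Karp, The transitive closure of a random digraph, Random Structures Algorithms, 1 (1990), 73--93.
\bibitem{lins} B. Lins, Convergence of iterates in nonlinear Perron--Frobenius theory, arXiv:2207.14098.
\bibitem{mic} L. Miclo, On hyperboundedness and spectrum of Markov operators, Invent. Math., 200 (2015), 311--343.
\bibitem{mol} M. Molloy, Cores in random hypergraphs and Boolean formulas, Random Structures Algorithms, 27 (2005), 124--135.
\bibitem{nqz} M. Ng, L. Qi and G. Zhou, Finding the largest eigenvalue of a nonnegative tensor, SIAM J. Matrix Anal. Appl., 31 (2009), 1090--1099.
\bibitem{pen} M. D. Penrose, The strong giant in a random digraph, arXiv:1409.4371.
\end{thebibliography}

\end{document}
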